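# A Sharp Perturbation-Independent Gain Condition for Under-tuned Super-Twisting Loops with Single-Peaked Symmetric Periodic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-twisting loop is studied under continuous periodic perturbations that are half-wave symmetric and monotone on a half-period. This class contains all sinusoids, as well as odd monotone friction laws evaluated along a sinusoidal velocity reference. It is proved that $k_1^2\ge 8k_2$ is necessary and sufficient for the loop to have a globally asymptotically stable limit cycle under every perturbation of the class. The condition involves neither the amplitude, nor the period, nor the rate of the perturbation, and it applies to the discontinuous loop without regularisation. Whenever it fails, and for every period, a smooth Coulomb-type perturbation of suitable amplitude produces chaotic solutions and subharmonics of arbitrarily long period. For the same class, a tuning rule follows that needs only a bound on the perturbation amplitude.

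*Key words:* Super-twisting sliding mode control; periodic perturbations; convergent systems; friction; chaos; tuning

## 1 Introduction

Applied to a perturbed integrator, the super-twisting sliding mode controller [1] gives the closed loop

$$\dot x=-k_1|x|^{1/2}\operatorname{sgn}(x)+v+d(t),\qquad \dot v=-k_2\operatorname{sgn}(x). \tag{1}$$

The case $|\dot d|\le L<k_2$ is well understood. Strict Lyapunov functions were constructed in [2], necessary and sufficient stability conditions were found in [3,4], and the reaching time was estimated in [5].

Papageorgiou and Edwards [6] drew attention to the *under-tuned* case $k_2<L$, which is hard to avoid in motion control. An axis that follows a sinusoidal velocity reference meets a friction perturbation of the form

$$d_\alpha(t)=\frac{2F}{\pi}\arctan\Big(\alpha\sin\frac{2\pi t}{T}\Big),\qquad \alpha\gg1 . \tag{2}$$

Its amplitude is below $F$, but its rate bound $L=4F\alpha/T$ grows with the steepness $\alpha$. Averaging was used in [6] to argue that a regularised loop converges to a $T$-periodic limit cycle if $T$ is small enough. For periodic $d$, the conditions given there reduce to $k_2>0$ and $k_1\ge1.8\sqrt{k_2}$. Such cycles were observed on a motor in [7].

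*The appeal of these conditions is that they contain no information about the perturbation.* However, the admissible period is not quantified, and the discontinuous loop is not covered. For (1) a short period is in fact of no help. Replacing $(x,v,d)(t)$ by $(b^2x,bv,bd)(t/b)$ changes the period but preserves $k_1$, $k_2$ and $L$. Classical convergence theorems for forced oscillators [8] assume a smooth restoring force, which the relay is not. Describing-function analyses of sinusoidally perturbed sliding mode loops [9] are approximate.

This paper determines the exact perturbation-independent gain condition for (1) over the class of single-peaked, half-wave symmetric perturbations (Assumption 1). The results are as follows.

- If $k_1^2\ge8k_2$, every perturbation of the class yields a globally asymptotically stable $T$-periodic solution, whatever its amplitude, period and steepness (Theorem 1).
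- If $k_1^2<8k_2$, then for every $T$ there is an $F$ such that (2) produces chaos for all large $\alpha$ (Theorem 2). This includes the tuning $k_1=1.8\sqrt{k_2}$.
- Within the class, a unique steady state of prescribed accuracy can be ensured from an amplitude bound alone.

The number $8$ is familiar from the unperturbed loop, where it separates real from complex eigenvalues in square-root coordinates [2,5]. That the same number governs arbitrarily large forced motions appears to be new. As in the analysis of [6], $d$ is a function of time only. Sharpness refers to the class as a whole, not to each of its members.

Section 2 fixes the setting. Section 3 proves the two theorems. Section 4 gives the tuning rule, and Section 5 concludes.

## 2 Preliminaries

Let $k_1,k_2>0$. A solution of (1) is a locally absolutely continuous pair $(x,v)$ that satisfies the first equation and $\dot v=-k_2s$. Here $s$ is measurable, $|s|\le1$, and $s=\operatorname{sgn}(x)$ when $x\ne0$. Solutions exist for all forward time. Every uniformly bounded sequence of solutions has a subsequence that converges locally uniformly to a solution [10]. Uniqueness is not assumed.

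**Assumption 1.** The perturbation $d$ is continuous and satisfies $d(t+\Delta)=-d(t)$, where $\Delta=T/2$. For a suitable time origin, it is nondecreasing on $[0,\Delta]$.

A constant may be added to $d$, since $v$ absorbs it. The class contains all sinusoids and is closed under composition with odd continuous monotone functions. It also contains the two-harmonic ripple simulated in [6], whose derivative is proportional to $\sin\varphi+\sin3\varphi=4\sin\varphi\cos^2\varphi$.

The intervals $[0,\Delta]+T\mathbb Z$ are called *rising*, and the intervals $[-\Delta,0]+T\mathbb Z$ are called *falling*. If $(x,v)(t)$ is a solution, so is $-(x,v)(t+\Delta)$. A function that changes sign under the shift by $\Delta$ is called *antiperiodic*.

Dividing $x,v,d$ by $k_2$ brings (1) to the form

$$\dot x=-2cy+z,\qquad \dot v=-s,\qquad y=|x|^{1/2}\operatorname{sgn}(x),\quad z=v+d, \tag{3}$$

with $c=k_1/(2\sqrt{k_2})$. All proofs use (3). Note that $x$ is of class $C^1$ and that $\dot x=z$ at its zeros. The condition $k_1^2\ge8k_2$ reads $c\ge\sqrt2$. In that case put

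$$\lambda=c+\sqrt{c^2-2},\qquad \mu=c-\sqrt{c^2-2}.$$

Then $\lambda+\mu=2c$, $\lambda\mu=2$ and $1/c\le\mu\le2/c\le c\le\lambda$. Finally, $D=\max|d|$ and $(\cdot)_+=\max\{\cdot,0\}$.

## 3 Closed-loop system analysis

**Theorem 1.** *Let Assumption 1 hold and let $k_1^2\ge8k_2$. Then (1) has exactly one solution $(x_*,v_*)$ that is defined and bounded on $\mathbb R$. It is antiperiodic, hence $T$-periodic. It is Lyapunov stable and attracts all solutions, uniformly over bounded sets of initial states.*

The loop is therefore convergent in the sense of Demidovich [11].

The proof considers the bounded solution whose integrator deviates most from an antiperiodic solution. Such a deviation builds up only while the two relay signals disagree. Each unit of disagreement time is shown to consume a definite amount of the gap $x-x_*$, and the available gap turns out to be too small. Sections 3.1–3.4 assume $c\ge\sqrt2$.

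### 3.1 Bounded solutions and invariant sectors

**Proposition 1.** *Solutions that start in a bounded set remain in a bounded set. Every solution bounded on $\mathbb R$ satisfies $|v-\mu y|\le D$ and $|y|\le2D/\lambda$. There exists an antiperiodic solution $(x_*,v_*)$.*

**Proof.** With $\omega=v-\mu y$, one has

$$\dot x=-\lambda y+\omega+d,\qquad \dot\omega=-\frac{\mu(\omega+d)}{2|y|}\quad(x\ne0).$$

While $|\omega|>D$, the zeros of $x$ are isolated and $|\omega|$ decreases. This bounds $\omega$, and the first equation then bounds $y$. Once $y$ is bounded, $(|\omega|-D)_+$ decays exponentially, so it vanishes on a solution bounded on $\mathbb R$. The first equation then gives $|y|\le2D/\lambda$.

Let $\mathcal K$ be the compact convex set of antiperiodic 1-Lipschitz functions. For $v\in\mathcal K$, the scalar equation $\dot x=-2cy+v+d$ has a compact invariant interval, and distinct solutions strictly approach each other. It therefore has exactly one $T$-periodic solution $x_v$. By uniqueness, $x_v$ is antiperiodic and depends continuously on $v$.

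Assign to $v$ the set of $w\in\mathcal K$ with $\dot w=-\operatorname{sgn}(x_v)$ almost everywhere on $\{x_v\ne0\}$. This set is convex and contains $\frac12\int_t^{t+\Delta}\operatorname{sgn}(x_v)$, where $\operatorname{sgn}(0)=0$. The assignment has a closed graph. The Kakutani–Fan–Glicksberg theorem [12] states that a closed-graph map of a compact convex set into its nonempty convex subsets has a fixed point. That fixed point gives the required solution. ∎

For $\nu\in\{\mu,\lambda\}$ define

$$\zeta=z-\nu y,\qquad C_\nu=\{(y,z):y\le0,\ \zeta\le0\}.$$

Note that $C_\lambda\subset C_\mu$. Wherever $x<0$,

$$\dot y=\frac1\nu+\frac{\zeta}{2|y|},\qquad \frac{d}{dt}(\zeta-d)=-\frac{\nu\zeta}{2|y|}. \tag{4}$$

**Proposition 2.** *The sector $C_\nu$ is forward invariant on falling intervals, and $-C_\nu$ is forward invariant on rising intervals. On a rising interval, the inequality $\zeta\ge0$ persists as long as $x<0$.*

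**Proof.** On a falling interval, the function $z-\nu\min\{y,0\}$ is nonincreasing wherever it is positive. For $x<0$ this follows from (4), and for $x>0$ it follows from $\dot v=-1$. The zeros of $x$ with $z>0$ are isolated. Hence the function stays nonpositive if it starts so. Then $z\le0$, which keeps $x\le0$.

The statement on $-C_\nu$ follows by symmetry. On a rising interval, (4) shows that $\zeta$ is nondecreasing wherever $x<0$ and $\zeta<0$. This gives the last claim. ∎

### 3.2 An extremal solution

Fix an antiperiodic solution and put $H=\max|y_*|$. Let $\mathcal B$ be the set of solutions bounded on $\mathbb R$. For a member of $\mathcal B$, write

$$\xi=x-x_*,\qquad \eta=v-v_*,\qquad \delta=y-y_*,$$

so that

$$\dot\xi=-2c\delta+\eta,\qquad \dot\eta=-(s-s_*). \tag{5}$$

Let $\sigma$ be the supremum of $|\eta(t)|$ over $\mathcal B$ and $t\in\mathbb R$. Since $|x_*|\le H^2$, one has $|\delta|\ge\sqrt{H^2+|\xi|}-H$. Boundedness on $\mathbb R$ and (5) therefore imply

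$$|\xi|\le\bar\xi:=\frac{\sigma H}{c}+\frac{\sigma^2}{4c^2}. \tag{6}$$

The aim is to prove $\sigma=0$. *Suppose from now on that $\sigma>0$.*

**Proposition 3.** *There are a member of $\mathcal B$ and times $t_0<t_f$ such that $\eta(t_0)=0$, $\eta(t_f)=-\sigma$, and $-\sigma<\eta<0<\xi$ on $(t_0,t_f)$. Both $\xi$ and $\eta$ are nonincreasing on $[t_0,t_f]$, and*

$$\xi(t_0)>1.2\,\sigma^2. \tag{7}$$

**Proof.** By compactness, periodicity and symmetry, some member of $\mathcal B$ attains $\eta=-\sigma$.

Suppose that $\eta\equiv-\sigma$ on a left half-line. There, $s=s_*$ almost everywhere. Moreover, (5) and boundedness give $\xi\le-\varepsilon$ for some $\varepsilon>0$. If $x_*\not\equiv0$, then $s\neq s_*$ at the times when $0<x_*<\varepsilon$. If $x_*\equiv0$, then $s_*=s=-1$, although $v_*$ is periodic. Both cases are impossible.

Hence there is a time $t_f$ with $\eta(t_f)=-\sigma$ and $\eta>-\sigma$ just before it. Since $\eta$ cannot decrease while $\xi<0$, there are times arbitrarily close to $t_f$ on its left with $\xi\ge0$. While $\eta<0\le\xi$, the function $\xi$ grows in backward time. Boundedness thus forces $\eta$ to have a last zero $t_0<t_f$. The sign and monotonicity statements follow from (5).

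Define

$$N=(\eta+\sigma)/2 .$$

On $[t_0,t_f]$ this function decreases from $\sigma/2$ to $0$, and $|\dot N|\le1$. It measures the remaining time of disagreement between the relays. It varies only when $x\ge0\ge x_*$, and then $\delta\ge\sqrt\xi$. Therefore

$$-\dot\xi\ge|\dot N|\,\big(2\sqrt{2\xi}+\sigma-2N\big).$$

The problem $d\Xi/dN=2\sqrt{2\Xi}+\sigma-2N$, $\Xi(0)=0$, has the parametric solution

$$\Xi=\tfrac12\sigma^2e^{2\varphi}\sin^2\varphi,\qquad \sigma-2N=\sigma e^{\varphi}(\cos\varphi-\sin\varphi),\qquad 0\le\varphi\le\pi/4 .$$

Since $\Xi^{-1/2}$ is integrable in $N$, Grönwall's inequality gives $\xi\ge\Xi(N)$. At $\varphi=\pi/4$ this reads $\xi(t_0)\ge e^{\pi/2}\sigma^2/4>1.2\sigma^2$. ∎

By (6) and (7), $1.075\,\sigma\le H/c$. Hence $H>0$ and $m:=\sigma/(cH)\le1/2.15$. The following constants and bounds are used below:

$$\begin{aligned}
&\bar\xi<1.117\,\sigma H/c, && \bar\xi<0.52H^2,\\
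&H_0:=\sqrt{H^2-\bar\xi}>0.693H, && H_1:=\sqrt{H^2+\bar\xi}=H(1+m/2)<1.233H,\\
&K:=2cH_0>2.77\,H/c .
\end{aligned}\tag{8}$$

### 3.3 Passages

Start from a minimum point of $x_*$ and divide the time axis into intervals of length $\Delta$. These intervals are called *passages*.

If $x_*$ goes from $-H^2$ to $H^2$ on a passage, set $(x^+,x^-)=(x,x_*)$. Otherwise use the symmetry and set $(x^+,x^-)(t)=-(x_*,x)(t+\Delta)$. In both cases $x^\pm$ are solutions and one of them is $x_*$. Up to a time shift, which is also applied to $t_0$ and $t_f$,

$$\xi=x^+-x^-,\qquad \delta=y^+-y^-,\qquad \eta=z^+-z^- .$$

Each passage can thus be written as $[a,a+\Delta]$ with $-\Delta\le a<\Delta$ and $x_*(a)=-H^2$. By (6),

$$y^\pm(a)\le-H_0,\qquad y^\pm(a+\Delta)\ge H_0. \tag{9}$$

Let $\beta^\pm$ be the first zero of $x^\pm$ in $[\max\{a,0\},a+\Delta]$.

**Proposition 4.**

(a) *If $a<0$, both solutions lie in $C_\lambda$ on $[a,0]$.*

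(b) *On $[\beta^\pm,a+\Delta]$, one has $x^\pm\ge0$, and $v^\pm$ is nonincreasing. The solution lies in $-C_\lambda$ for $\beta^\pm\le t\le\Delta$. Any zero of $x^\pm$ in $[\Delta,a+\Delta]$ equals $\beta^\pm$ and has $z^\pm>0$.*

(c) *Within the passage and $[t_0,t_f]$, the function $N$ varies only on $[\beta^+,\beta^-]$.*

**Proof.** (a) The time $a-\Delta$ lies in a rising interval and is a maximum point of $x_*$, so $z_*=2cH$ there. At that time both solutions have $0<y\le H_1$ and

$$z\ge2cH-\sigma=cH(2-m)\ge cH_1\ge\mu y .$$

They therefore stay in $-C_\mu$ until time $-\Delta$. By (9), each has a last zero in $[-\Delta,a)$, at which $z\le0$. From then until time $0$ it lies in $C_\lambda$.

(b) At $\beta^\pm$ one has $z^\pm\ge0$. Proposition 2 keeps the solution in $-C_\lambda$ up to time $\Delta$. A zero in $[\Delta,a+\Delta]$ with $z\le0$ would keep $x\le0$ until $a+\Delta$, contrary to (9). This proves the statements on signs and zeros.

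Zeros after $\beta^\pm$ thus lie in a rising interval and have $z=0$, that is, $v=-d$. Hence $\dot v\le0$ almost everywhere on the zero set. Elsewhere $\dot v=-1$.

(c) Variation of $N$ requires $x^+\ge0\ge x^-$, while $\eta<0<\xi$ on $(t_0,t_f)$. If this occurs at $t<\beta^+$, then $t<0$, and (a) gives $z^+=0\ge z^-$. If it occurs at $t\ge\beta^+$ with $t>\beta^-$, then (b) gives $z^-=0\le z^+$. Both contradict $\eta<0$. ∎

Call a passage *active* if $N$ is not constant on its intersection with $[t_0,t_f]$. For an active passage, $\beta^+<\beta^-$. Define

$$\beta=\min\{\beta^-,t_f\},\qquad \eta_0=\eta(\beta^+),\qquad \theta=N(\beta^+)-N(\beta),\qquad \hat\theta=\theta-\tfrac12(\eta_0)_+ .$$

Then $0<\theta\le\min\{\sigma,\beta-\beta^+\}$. The number $\hat\theta$ is the decrease of $N$ on the part of the passage that lies in $[t_0,t_f]$.

The first active passage has $\beta^+\le t_0<\beta$ and $\eta_0\ge0$. All later ones have $\eta_0<0$. On $[\beta^+,\beta]$ one has $\dot\xi\le\sigma-2c\sqrt\xi$. In the first active passage, (7) therefore gives

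$$\xi>1.2\,\sigma^2\quad\text{on }[\beta^+,t_0]. \tag{10}$$

By Proposition 4(c), either $\beta=t_f$, or $\beta=\beta^-$ and $t_f>a+\Delta$. Put $\xi_e=0$ in the first case and $\xi_e=\xi(a+\Delta)$ in the second. In both cases $\xi(\beta)\ge\xi_e$. The central estimate is

$$\xi(t_*)\ge\xi_e+K\hat\theta\qquad\text{for some }t_*\in[a,\beta]. \tag{11}$$

It will be proved in all cases but one, and that case is handled by Proposition 7.

An active passage is called *early* if $\beta^+\le\Delta$ and $d(\beta)\ge d(\beta^+)$. Otherwise it is called *late*.

**Proposition 5.** *Every late passage satisfies (11).*

**Proof.** In a late passage $\beta>\Delta$. By Assumption 1, $d\ge d(\beta)$ on $[\beta^+,\beta]$ and $d\le d(\beta)$ on $[\beta,a+\Delta]$. Put $V=z^+(\beta)$. Since $v^+$ is nonincreasing, $z^+\ge V$ on the first interval and $z^+\le V$ on the second.

Let $t_*=\max\{\beta^+,t_0\}$ and $y_e=y^+(\beta)$. The interval $[t_*,\beta]$ has length at least $\hat\theta$. On it, $\eta\le0$ and $\delta\ge\sqrt\xi\ge y_e$. Hence

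$$\xi(t_*)\ge\xi(\beta)+2c\hat\theta y_e . \tag{12}$$

This suffices if $y_e\ge H_0$.

Otherwise, let $t'>\beta$ be the first time at which $y^+=H_0$. Since $\dot x^+(t')\ge0$, one has $V\ge2cH_0=K$. On $[t_*,\beta]$, it follows that $\dot x^+\ge V-2cy_e>0$ whenever $y^+\le y_e$. Thus $y^+$ cannot have exceeded $y_e$ there, and

$$\xi(\beta)\ge y_e^2\ge\hat\theta\,(V-2cy_e). \tag{13}$$

If $\beta=t_f$, then (12) and (13) give $\xi(t_*)\ge V\hat\theta\ge K\hat\theta$.

If $\beta<t_f$, then $0\le y^-<y^+$ and $\eta<0$ on $[\beta,t']$. With $\Gamma=V-2cy^+$, one has $\dot\xi\le-c\xi/y^+$ and $\dot\Gamma\ge-c\Gamma/y^+$. So $\xi/\Gamma$ is nonincreasing on $[\beta,t')$. By (13),

$$\xi(\beta)-\xi(t')\ge\frac{\xi(\beta)}{\Gamma(\beta)}\,2c(H_0-y_e)\ge2c\hat\theta(H_0-y_e).$$

Adding (12) and using $\xi(t')\ge\xi_e$ proves (11). ∎

### 3.4 Early passages and the proof of Theorem 1

In an early passage, $d\ge d(\beta^+)$ on $[\beta^+,\beta]$. The two solutions are now compared through the time lag with which they pass the same level.

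Let $t_s$ be the last time in $[a,\beta^+]$ at which either $\xi=0$, or $t\le0$ and $x^+=0$. Put $t_s=a$ if there is no such time. On $(t_s,\beta^+)$ one has $x^-<x^+<0$ and $\eta=\eta_0$. By Proposition 4(a), one of the following holds:

$$\text{(i) } t_s=a;\qquad \text{(ii) } \delta(t_s)=0;\qquad \text{(iii) } x^+(t_s)=0\ \text{ and }\ \lambda\delta(t_s)\le\eta_0. \tag{14}$$

Fix $\nu\in\{\mu,\lambda\}$. Let $t_1$ be the first time in $[\max\{t_s,0\},\beta^+]$ at which $\zeta^+\ge0$. By Propositions 2 and 4(a), $\zeta^+\le0$ on $[t_s,t_1)$ and $\zeta^+\ge0$ on $[t_1,\beta^+]$. Write $\ell=|y^-|$. On $(t_s,t_1)$,

$$\dot y^+\le\frac1\nu,\qquad 2\dot\delta=\frac{\eta_0}{\ell}+\frac{z^+\delta}{\ell\,|y^+|}\le\frac{\eta_0-\nu\delta}{\ell}. \tag{15}$$

Define a reference curve $Y$ on $(-\infty,\beta^+]$. It equals $y^+$ on $[t_1,\beta^+]$ and is continued to the left with slope $1/\nu$. By (4), $\dot Y\ge1/\nu$. The speed $p=\frac{d}{dt}(-Y^2)$ therefore satisfies $p\ge2|Y|/\nu$. At the corner $t_1$, either one-sided value of $p$ may be used.

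For $t\in[t_1,\beta]$, define the *lag* $\tau(t)$ by

$$Y(t-\tau(t))=y^-(t).$$

It is continuous on $[t_1,\beta]$ and locally Lipschitz on $[t_1,\beta)$. It satisfies $t-\tau\le\min\{t,\beta^+\}$.

The function $Z=p-2c|Y|$ equals $\nu Y$ before $t_1$ and $z^+$ after $t_1$. Hence $Z(t)-t$ is nondecreasing, including across $t_1$. Also $z^-(t)\ge z^-(\beta^+)+t-\beta^+$ on $[\beta^+,\beta]$. Together these give $Z(t-\tau)\le z^-(t)+\eta_0-\tau$, that is,

$$p(t-\tau)\le P:=\dot x^-+\eta_0-\tau .$$

Since $\dot\tau=1-\dot x^-/p(t-\tau)$ almost everywhere, it follows that

$$\dot\tau\le\frac{\nu(\eta_0-\tau)_+}{2\ell},\qquad\text{and}\qquad \dot\tau\le\frac{\eta_0-\tau}{P}\ \text{ wherever }\dot x^->0. \tag{16}$$

**Proposition 6.** *Every early passage with $\eta_0\le\theta$ satisfies (11).*

**Proof.** Take $\nu=\mu$. If $x^-(\beta)=0$, then $\dot x^-(\beta)>0$. For $\beta>\Delta$ this is Proposition 4(b), and for $\beta\le\Delta$ it follows from $z^+(\beta)\ge0>\eta(\beta)$. So (16) gives $\dot\tau\le M(\theta-\tau)_+$ on $[t_1,\beta)$ for some constant $M$. Since $\tau(\beta)\ge\beta-\beta^+\ge\theta$, Grönwall's inequality yields $\tau\ge\theta$ throughout.

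Consequently,

$$\delta(t)\ge Y(\min\{t,\beta^+\})-Y(t-\theta)\qquad\text{on }[t_1,\beta^++\theta].$$

In particular $\delta\ge\theta/\mu$ on $[t_1,\beta^+]$. Integration gives

$$\int_{t_1}^{\beta}\delta\,dt\ge\int_{t_1-\theta}^{t_1}|Y|\,dt\ge\theta\,|y^+(t_1)| .$$

By (15), the inequality $\mu\delta<\theta$ would persist from any time of $(t_s,t_1)$ up to $t_1$. Hence $\delta\ge\theta/\mu\ge\theta\dot y^+$ on $(t_s,t_1)$, and so

$$\int_{t_s}^{\beta}\delta\,dt\ge\theta\,|y^+(t_s)|. \tag{17}$$

Wherever $\eta>0$ on $[t_s,\beta]$, one has $\eta\le\eta_0$ and $2c\delta\ge2\theta$. The latter follows from $\delta\ge\theta/\mu$ before $\beta^+$ and from (10) after it. Thus

$$-\dot\xi\ge2c\delta\Big(1-\frac{(\eta_0)_+}{2\theta}\Big)=2c\delta\,\frac{\hat\theta}{\theta}\qquad\text{on }[t_s,\beta]. \tag{18}$$

Case (ii) of (14) is excluded by $\delta(t_s)\ge\theta/\mu$. In case (iii), $\eta_0>0$, so the passage is the first active one. Then (18) gives $\xi(t_0)\le\xi(t_s)=\delta(t_s)^2\le\sigma^2/2$, contrary to (7). Hence $t_s=a$. Now (9), (17) and (18) give $\xi(a)\ge\xi(\beta)+K\hat\theta$. ∎

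**Proposition 7.** *If an early passage has $\eta_0>\theta$, then $N(\beta)>0$ and*

$$\xi(\beta)\le2.64\,\frac Hc\,N(\beta).$$

**Proof.** Since $\eta_0>0$, the passage is the first active one. Take $\nu=\lambda$. Put $G=H$ if $x^-=x_*$, and $G=H_1$ otherwise, so that $|y^-|\le G$. Let $\bar\tau=\max\{\eta_0,\lambda\delta(t_s)\}$. The first two steps prove that

$$\xi(\beta)\le\mu G(\bar\tau-\theta). \tag{19}$$

*Step 1: up to $\beta^+$.* By (15), $\tau(t_1)=\lambda\delta(t_1)\le\bar\tau$. On $[t_1,\beta^+]$ define

$$A=\int_{t-\tau}^{t}(p-\mu|Y|)=\xi-\mu\int_{t-\tau}^t|Y|,\qquad U=A-\mu G(\bar\tau-\tau),\qquad g=(\bar\tau-\tau)_+ .$$

Then $A\ge0$, $A(t_1)=0$ and $U(t_1)\le0$. Since $|Y|\le\ell$ on $[t-\tau,t]$,

$$\lambda\delta-\tau=\int_{t-\tau}^t\frac{p-\mu|Y|}{\mu|Y|}\ge\frac{A}{\mu\ell}. \tag{20}$$

By (16), $\dot\tau\le g/(\mu\ell)$. Using (5) and (20),

$$\dot U=\eta_0-\lambda\delta+\mu(G-\ell)\dot\tau\le\frac{\mu Gg-A}{\mu\ell}.$$

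If $U>0$, then $A\ge\mu Gg$, so $\dot U\le0$. Therefore $U(\beta^+)\le0$.

*Step 2: from $\beta^+$ to $\beta$.* Put $u=t-\beta^+$, $z_0=z^+(\beta^+)\ge0$ and $u_1=\min\{u,z_0\}$. Let $x^\circ$ continue $x^-$ with $d$ frozen at $d(\beta^+)$:

$$\dot x^\circ=-2cy^\circ+z_0-\eta_0+u,\qquad x^\circ(\beta^+)=x^-(\beta^+).$$

By comparison, $x^\circ\le x^-<0$ on $[\beta^+,\beta)$. By (10), $\dot x^\circ(\beta^+)>0$. This derivative stays positive, because $\ddot x^\circ=1$ wherever it vanishes.

In this step, define $\ell$, $\tau$ and $g$ with $x^\circ$ in place of $x^-$. The derivation of (16) remains valid. Set

$$r=\tau-u\ge0,\qquad A=\int_{\beta^+-r}^{\beta^+}(p-\mu|Y|)=\ell^2-\mu\int_{\beta^+-r}^{\beta^+}|Y| .$$

As in (20), $\lambda\ell-r\ge A/(\mu\ell)\ge0$. By (16),

$$\dot\tau\le g/P,\qquad P=z_0+2c\ell-r\ge z_0+\mu\ell .$$

Since $z^+\ge z_0-u$, one has $x^+>0$ for $0<u<z_0$. Afterwards $v^+$ is still nonincreasing. Hence $\eta\le\eta_0-u-u_1$.

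Let $\hat\xi=\max\{\xi,\ell^2\}$ and $w=\hat\xi-\ell^2$. From $\delta\ge\sqrt\xi$ and $\frac{d}{dt}\ell^2=\eta_0-u-z_0-2c\ell$, it follows that

$$\frac{d\hat\xi}{dt}\le\eta_0-u-u_1-2c\sqrt{\hat\xi}\qquad\text{almost everywhere.}$$

In particular $\dot w\le z_0-u_1$. Since $w(\beta^+)=0$, this gives $w\le z_0u_1$.

Extend $U$ continuously by $U=w+A-\mu G(\bar\tau-\tau)$. Then

$$\begin{aligned}
\dot U&=\frac{d\hat\xi}{dt}+\mu\ell+\mu(G-\ell)\dot\tau\\
&\le g\Big(1+\frac{\mu(G-\ell)}{P}\Big)-(\lambda\ell-r)-u_1-2c\Big(\sqrt{\hat\xi}-\ell\Big).
\end{aligned}\tag{21}$$

If $U>0$, then $\mu Gg\le A+w$. The first term of (21) is then at most

$$\frac{A}{\mu\ell}+\frac wP+\frac{w}{\mu G}.$$

These three summands are bounded by $\lambda\ell-r$, $u_1$ and $2c(\sqrt{\hat\xi}-\ell)$, respectively. The last bound uses $\sqrt{\hat\xi}+\ell\le2\sqrt{\bar\xi}\le2G$ and $c\mu\ge1$. Hence $\dot U\le0$ whenever $U>0$, and so $U(\beta)\le0$. At $t=\beta$,

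$$\xi\le\hat\xi\le w+A+\mu Gr\le\mu G(\bar\tau-u)\le\mu G(\bar\tau-\theta).$$

This is (19).

*Step 3: the constant.* Since $\theta<\eta_0\le\sigma$,

$$N(\beta)=\tfrac12(\eta_0+\sigma)-\theta\ge\max\big\{\eta_0-\theta,\ \tfrac12(\sigma-\theta)\big\}>0.$$

If $\bar\tau=\eta_0$, then (19) and (8) give $\xi(\beta)\le(2/c)H_1N(\beta)\le2.47HN(\beta)/c$.

Otherwise, (14) gives $t_s=a$ and $\bar\tau=\lambda\delta(a)$. In this case $\bar\tau\le\sigma$, for the following reasons.

- If $x^+=x_*$, then $\delta(a)\le H_1-H=\sigma/(2c)$, and $\lambda<2c$.
- If $x^-=x_*$, then $\delta(a)\le H-H_0$. The inequality $H-H_0\le\sigma/\lambda$ follows from $\bar\xi\le\mu\sigma H-\mu^2\sigma^2/4$. The latter is equivalent to $\sigma(\mu^2+c^{-2})/4\le(\mu-1/c)H$. It holds because $\mu-1/c=\mu^2/(2c)$, $c^{-1}\le\mu$ and $\sigma\le H/c$.

Thus $\bar\tau-\theta\le\bar\tau(1-\theta/\sigma)\le2\bar\tau N(\beta)/\sigma$. By (19),

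$$\xi(\beta)\le\frac{4G\delta(a)}{\sigma}N(\beta).$$

If $x^+=x_*$, the coefficient is at most $2H_1/c<2.47H/c$. If $x^-=x_*$, it is at most

$$\frac{4H\bar\xi}{\sigma(H+H_0)}<\frac{4\cdot1.117}{1.693}\,\frac Hc<2.64\,\frac Hc .\qquad∎$$

**Proof of Theorem 1.** Every active passage after the first has $\eta_0<0$. By Propositions 5 and 6 it satisfies (11). Since $\xi$ is nonincreasing on $[t_0,t_f]$, these inequalities can be added. For the first active passage they give

$$\xi(\beta)\ge\xi_e\ge KN(\beta).$$

Since $K>2.77H/c$, the conclusion of Proposition 7 is impossible. Hence the first active passage is also covered by Proposition 5 or 6, and it satisfies (11). Therefore

$$\bar\xi\ge K\big(N(\beta)+\hat\theta\big)=K\sigma/2>1.38\,\sigma H/c ,$$

which contradicts (8). So $\sigma=0$, and (6) shows that $\mathcal B=\{(x_*,v_*)\}$.

Suppose that attraction were not uniform over some bounded set of initial states. By Proposition 1, translates of solutions by multiples of $T$ would then converge to a second member of $\mathcal B$.

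Finally, suppose that solutions starting ever closer to $(x_*,v_*)$ reach a fixed distance from it. By uniform attraction, they do so within a bounded time. A limit of these solutions starts on $(x_*,v_*)$ and leaves it. Continued backward by $(x_*,v_*)$, this limit is a second member of $\mathcal B$. This contradiction proves stability. ∎

### 3.5 Chaos below the threshold

**Theorem 2.** *Let $k_1^2<8k_2$ and $T>0$. There is an $F>0$ such that, for all sufficiently large $\alpha$, the loop (1) with perturbation (2) has the following property. There are an integer $J\ge1$ and disjoint compact sets $R_0,R_1\subset\mathbb R^2$ such that every binary sequence $(i_j)_{j\in\mathbb Z}$ is realised by a solution with*

$$(x,v)(jJT)\in R_{i_j}\qquad\text{for all }j.$$

*Periodic sequences are realised by periodic solutions. In particular, there are periodic solutions of arbitrarily large least period.*

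The proof shows that the half-period map is close to an expanding tent map. The passage from an interval map to a nearby planar map follows the idea of [13].

**Proof.** *Step 1: constant perturbation.* Use (3) with $c<\sqrt2$, and let $d$ be constant. In the time $\int dt/(2|y|)$, the loop becomes the focus $y'=-2cy+z$, $z'=-2y$. Put

$$\kappa=e^{-\pi c/\sqrt{2-c^2}},\qquad \Lambda=\frac{1+\kappa}{1-\kappa}>1 .$$

In the original time, $|\dot z|=1$. The solution starting from $(x,z)=(0,z_0)$ with $z_0>0$ therefore has its $n$-th subsequent zero at $t_n=\Lambda(1-\kappa^n)z_0$. At that zero, $z=(-\kappa)^nz_0$. For odd $n$ and $|t-t_n|\le\kappa^nz_0$,

$$z=-\kappa^nz_0+|t-t_n|,\qquad |x|\le C\kappa^nz_0|t-t_n|. \tag{22}$$

By homogeneity, the constant $C$ depends only on $c$.

*Step 2: the tent map.* Let $\mathcal T_\Lambda(q)=1-\Lambda|q|$. The claim is that there are disjoint closed intervals $I_0,I_1$ and an integer $J$ with the following covering property: $\mathcal T_\Lambda^J$ sends the two endpoints of each $I_i$ strictly to opposite sides of the convex hull of $I_0\cup I_1$.

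For $\Lambda>2$, take $J=1$ and the intervals $[-b,-b']$ and $[b',b]$. Here $b<1$ is slightly larger than $1/(\Lambda-1)$, and $b'>0$ is small.

For $\Lambda\le2$, one has

$$\mathcal T_\Lambda^2\big((1-\Lambda)q\big)=(1-\Lambda)\,\mathcal T_{\Lambda^2}(q)\qquad\text{for }|q|\le\frac1{\Lambda(\Lambda-1)} .$$

This range is a neighbourhood of $\{|q|\le1/(\Lambda^2-1)\}$. The argument of $\mathcal T_\Lambda^2$ and the intermediate iterate both have modulus at most $1\le1/(\Lambda-1)$. The substitution can therefore be repeated until the slope exceeds $2$. This proves the claim.

Fix $M$ such that $I_0\cup I_1$ and its first $J$ images lie in $[-M+1,M-1]$.

*Step 3: the square wave.* For large odd $n$, put

$$z_n=\frac{\Delta}{\Lambda(1-\kappa^n)},\qquad \epsilon=\kappa^nz_n,\qquad \rho=\frac{\epsilon}{4\Lambda(M+1)},\qquad 2F=z_n-\epsilon+\rho .$$

Let $d=F$ on $(0,\Delta)$. Consider the map $\mathcal F:(x,v)(0)\mapsto-(x,v)(\Delta)$ in the coordinates

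$$v=F+\epsilon+\rho(q_1-1),\qquad x=\rho q_2,$$

on the box $Q=\{|q_1|\le M,\ |q_2|\le\sqrt\epsilon\}$. All estimates below are uniform on $Q$ as $n\to\infty$.

Initially $z=z_n+\rho q_1$. The constant-perturbation trajectory through the initial state meets $x=0$ at a time $O(\rho\sqrt\epsilon)$, possibly negative. At that time $z=z_n+\rho q_1+o(\rho)$. Its $n$-th subsequent zero is at $\Delta+\Lambda\rho q_1+o(\rho)$. By (22),

$$v(\Delta)+F=-\epsilon+\Lambda\rho|q_1|+o(\rho),\qquad x(\Delta)=O(\epsilon\rho).$$

In the new coordinates,

$$\mathcal F(q_1,q_2)=\big(\mathcal T_\Lambda(q_1)+o(1),\ O(\epsilon)\big).$$

Let $R_i=I_i\times[-\sqrt\epsilon,\sqrt\epsilon]$. Fix $n$ so large that two things hold. The first $J$ images of $R_i$ lie in the interior of $Q$. The first component of $\mathcal F^J$ has the covering property for every $q_2$.

*Step 4: smoothing.* A solution with $z\ne0$ at every zero of $x$ is determined by its initial state. Indeed, its zeros are isolated crossings. Between them $v$ is affine, and the scalar equation for $x$ has a right-hand side that decreases in $x$. The solutions of Step 3 are of this kind. They also satisfy $v(0)-F>0$ and $v(\Delta)+F<0$.

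Now $|d_\alpha|\le F$, and $d_\alpha\to F$ locally uniformly on $(0,\Delta)$. By compactness, the solutions for $d_\alpha$ that start in $Q$ converge uniformly on $[0,\Delta]$ to those of Step 3. For large $\alpha$ they too have $z\ne0$ at every zero. Near $t=0$ and $t=\Delta$, this follows from the two strict inequalities above.

The half-period map $\mathcal F_\alpha$ is therefore single-valued and continuous on $Q$, and $\mathcal F_\alpha\to\mathcal F$ uniformly. For large $\alpha$ it retains both properties of Step 3.

*Step 5: itineraries.* Given a cyclic word $i_1,\dots,i_k$, consider the equations $\mathcal F_\alpha^J(q^j)-q^{j+1}=0$ on $\prod_jR_{i_j}$. The first component of the $j$-th equation has opposite signs on the two $q_1^j$-faces. The second has opposite signs on the two $q_2^{j+1}$-faces. The Poincaré–Miranda theorem [14] states that a continuous map of a box with this sign property has a zero.

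By the half-wave symmetry, this zero yields a periodic solution. Arbitrary sequences follow by compactness. Writing each symbol twice gives the statement at the times $jJT$. Sequences of large least period give solutions of large least period. ∎

**Remark 1.** The perturbation (2) is analytic and satisfies Assumption 1. Theorems 1 and 2 thus show that a globally attracting limit cycle exists for every perturbation of the class if and only if $k_1^2\ge8k_2$. This remains true if the period is fixed in advance. Since $1.8^2<8$, the rule of [6] does not extend to the discontinuous loop, however short the period. No claim is made here about a boundary layer of fixed width.

## 4 Tuning guidelines

Let Assumption 1 hold and let $k_1^2\ge8k_2$. In the original units, Theorem 1 and Proposition 1 give, for every solution,

$$\limsup_{t\to\infty}|x(t)|=\max|x_*|\le\frac{16D^2}{\big(k_1+\sqrt{k_1^2-8k_2}\,\big)^2}.$$

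An accuracy $\varepsilon>0$ is therefore ensured by the choice

$$k_1\ge\frac{4D}{\sqrt\varepsilon},\qquad 0<k_2\le\frac{k_1^2}{8}.$$

With these gains, the error tends to the same periodic profile from every initial state. For the friction signal (2), one may use $F$ in place of $D$, so neither the steepness $\alpha$ nor the period enters the tuning.

**Remark 2.** The same gains remain exact whenever the perturbation is slow enough. If $d$ satisfies Assumption 1 and has Lipschitz constant at most $k_2$, then $(0,-d)$ is a bounded solution. By Theorem 1 it is the limit cycle.

**Remark 3.** The condition bounds $k_2$ from above. Raising $k_2$ towards $L$ at fixed $k_1$ forfeits the guarantee as soon as $k_2$ exceeds $k_1^2/8$.

## 5 Conclusions

For continuous, single-peaked, half-wave symmetric periodic perturbations, the super-twisting loop admits a gain condition that does not depend on the perturbation, and this condition is exactly $k_1^2\ge8k_2$. When it holds, the discontinuous loop has a globally asymptotically stable limit cycle, however severe the under-tuning. When it fails, a smooth friction signal of suitable amplitude generates chaos at any prescribed period. The results do not cover asymmetric or multi-peaked perturbations, or friction evaluated at the actual velocity instead of the reference. The least admissible value of $k_1^2/k_2$ for sinusoids alone is at most $8$, but it is not determined here.
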